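# The Value of Additional Rounds in Heavy-Tailed Experimental Design

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear model with Gaussian noise, an experimenter who must estimate the mean response of every action loses essentially nothing by fixing all measurements in advance. We ask how much is lost when the noise only has a moment of order $1<\alpha<2$, and answer up to factors logarithmic in the dimension $d$. Over all action sets in $\mathbb R^d$, the largest factor by which a second round of measurements can reduce the minimax error is $d^{\gamma}$, where $\gamma=(\alpha-1)(2-\alpha)/\alpha^2$. With $r\ge2$ rounds, for $r$ up to a small power of $d$, this factor is $(r^3d)^\gamma$. If the noise distribution may depend on the past, it is $d^\gamma$ for every $r\ge2$, including fully sequential designs. We also determine the dependence on the number of actions, and the minimax error on the sphere as a function of the number of rounds.

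## 1 Introduction

Many experiments are run in batches, and waiting for one batch before planning the next is expensive. Classical design theory gives little reason to wait. With Gaussian noise and a Gaussian prior, the posterior covariance of a regression parameter depends on which actions were measured, but not on the responses.

Anonymous (2026) recently developed a design theory for noise with only an $\alpha$-moment. For an action set $\mathcal A$ and $n$ samples, their criterion $M_\alpha(\mathcal A)$ gives error of order $M_\alpha(\mathcal A)^{1/\alpha}(\log|\mathcal A|/n)^{(\alpha-1)/\alpha}$. They prove that no *nonadaptive* allocation does better, apart from the $\log|\mathcal A|$ factor. Their lower bound in fact extends to sequential designs, which might suggest that waiting is again pointless.

However, $\log|\mathcal A|$ can be of order $d$, as it is for factorial designs. This leaves room for a polynomial gain. We therefore ask: *how much can a second round be worth, and how much can further rounds add?* Heavy tails turn out to create such a gain, and we determine its size.

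### 1.1 Problem Setup

Fix $1<\alpha<2$ and let $p=\alpha/(\alpha-1)>2$. Let $\mathcal A$ be a finite set spanning $\mathbb R^d$, with $d\ge3$. Measuring $x_i\in\mathcal A$ returns a response satisfying
$$\mathbb E[y_i\mid \text{past},x_i]=x_i^\top\theta,\qquad \mathbb E[|y_i|^\alpha\mid\text{past},x_i]\le1.\tag{1}$$
Up to constants, this means that the noise moment and the signal magnitude are both at most one. We consider two noise classes.

- **Stationary noise.** Each action has a fixed response distribution, and each measurement is a fresh draw from it.
- **History-dependent noise.** The distribution of $y_i$ may depend on $x_i$, on earlier actions and responses, and on private randomness of the environment.

An *$r$-round design* makes at most $n$ measurements in $r$ batches. Each batch is a list of actions, chosen as a randomized function of the earlier batches. Thus $r=1$ gives all nonadaptive designs, and $r=\infty$ gives all sequential designs. The exponent $\alpha$ is known.

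The loss is $\|\hat\theta-\theta\|_{\mathcal A}$, where $\|u\|_{\mathcal A}=\max_{a\in\mathcal A}|a^\top u|$. Let $\mathcal E_r(\mathcal A)$ be the infimum of the losses that an $r$-round design can guarantee with probability $0.9$ on every stationary instance. Define the largest gain from $r$ rounds by
$$\Gamma_r=\sup\left\{\frac{\mathcal E_1(\mathcal A)}{\mathcal E_r(\mathcal A)}:\ \mathcal A\text{ spans }\mathbb R^d,\ \log|\mathcal A|\le K\right\},$$
where $\log d\le K\le\infty$. Define $\mathcal E_r^{\rm h}$ and $\Gamma_r^{\rm h}$ in the same way for history-dependent noise.

Constants $c,C$ are universal and $c_\alpha,C_\alpha$ depend only on $\alpha$; their values may change between occurrences. We assume $n\ge d^{C_\alpha}$ throughout. The symbols $\lesssim,\gtrsim,\asymp$ hide factors $C_\alpha(\log d)^{C_\alpha}$, and never hide a dependence on $n$ or $|\mathcal A|$. Unmarked norms are Euclidean.

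### 1.2 Contributions and Paper Outline

**Theorem 1 (The largest gain from $r$ rounds).** *Let $\gamma=(p-2)/p^2=(\alpha-1)(2-\alpha)/\alpha^2$. Then*
$$\Gamma_r\asymp\min\{K^{1/p},(r^3d)^\gamma\}\qquad\text{for }2\le r\le 2d^{c_\alpha},$$
$$\Gamma^{\rm h}_r\asymp\min\{K^{1/p},d^\gamma\}\qquad\text{for }2\le r\le\infty .$$

The exponent $\gamma$ vanishes as $\alpha$ tends to $1$ or $2$, and peaks at $1/8$ when $\alpha=4/3$. For each fixed $r\ge2$, our proofs give the same answer for every noise class between the two above. This includes the independent, non-identically distributed noise of Anonymous (2026).

The theorem combines three results.

- **A separation from nonadaptive design (Section 2).** We construct action sets on which one round must pay the full $\log|\mathcal A|$ factor, while two rounds avoid it.
- **Limits for every action set (Section 3).** We bound the one-round error by a weighted geometric mean of two quantities, each of which yields a lower bound for adaptive designs.
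- **An optimal use of many rounds (Section 4).** We give a design that matches the dependence on $r^3$.

Related work is discussed in Section 5, and complete proofs are in the appendices. We have not optimized $c_\alpha$, and the results concern sample size rather than computation.

## 2 A Separation from Nonadaptive Design

The example is a union of many $k$-dimensional blocks, far more than are needed to span $\mathbb R^d$. Fix an integer $k$ with $C_\alpha\log d\le k\le d/16$, and let $m=\lceil(d/k)^{p/2}\rceil$.

**Lemma 1 (Overlapping blocks).** *There are $k\times d$ matrices $U_1,\dots,U_{m'}$, with $m\le m'\le2m$, such that $U_jU_j^\top\succeq I/4$ for every $j$, and*
$$\sum_{j\in S}\|U_ju\|^2\le7\left(1+\frac{|S|k}{d}\right)\|u\|^2\qquad\text{for all }S\text{ and }u.\tag{2}$$
*The first $\lceil d/k\rceil$ matrices each select $k$ coordinates, and together they select all $d$.*

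Let $\mathcal V_k\subset\mathbb R^k$ be a set of at most $e^{3k}$ unit vectors that contains a $1/2$-net of the sphere, the standard basis, and $\{\pm k^{-1/2}\}^k$. Define
$$\mathcal A_k=\{U_j^\top v:\ j\le m',\ v\in\mathcal V_k\}.$$
Then $\log|\mathcal A_k|\le4k$ and $\|u\|_{\mathcal A_k}\le\max_j\|U_ju\|$.

**Theorem 2 (One round versus two).** *We have $\mathcal E_1(\mathcal A_k)\gtrsim\sqrt d\,(k/n)^{1/p}$. If $k\le d^{1-2/p}$, then $\mathcal E_2^{\rm h}(\mathcal A_k)\lesssim\sqrt d\,n^{-1/p}$.*

*Proof Sketch.* A one-round design cannot know which block will be hard to estimate, and some block receives too few informative responses. A two-round design first estimates the coordinate blocks. By Eq. (2), the resulting pilot estimate is inaccurate on at most $d/k$ blocks. Checking a block takes $O(\log d)$ random directions rather than $k$, so all blocks can be checked in the first round. The second round repairs those that fail. See Appendix A. □

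Since $M_\alpha(\mathcal A)^{1/\alpha}\le\sqrt d$ always holds, both bounds of Anonymous (2026) are attained on this action set, up to powers of $\log d$. Their upper bound is the one-round error, and their lower bound is the two-round error.

## 3 Limits for Every Action Set

For a distribution $\lambda$ on $\mathcal A$, write $A(\lambda)=\mathbb E_\lambda[xx^\top]$ and $\|u\|_\lambda=(\mathbb E_\lambda|x^\top u|^p)^{1/p}$. Define
$$\mathsf M=M_\alpha(\mathcal A)^{1/\alpha}=\min_\lambda\sup_{u\ne0}\frac{\|u\|_{\mathcal A}}{\|u\|_\lambda},\qquad \mathsf W=\inf_\lambda\mathbb E_{z\sim N(0,I)}\|A(\lambda)^{-1/2}z\|_{\mathcal A}.$$
The second quantity is the optimal Gaussian width. The Kiefer–Wolfowitz theorem states that $\min_\lambda\max_a a^\top A(\lambda)^{-1}a=d$. It gives $\mathsf M\le\sqrt d\le2\mathsf W$.

**Theorem 3 (Upper bound for one round).** *For every action set,*
$$\mathcal E_1^{\rm h}(\mathcal A)\le C_\alpha\min\{\mathsf MK^{1/p},\ \mathsf M^{1-2/p}\mathsf W^{2/p}\}\,n^{-1/p}.$$

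*Proof Sketch.* Mix the designs that optimize $\mathsf M$ and $\mathsf W$. The first estimates a coarse net of actions, and the second estimates differences between successively finer nets. See Appendix B.1. □

**Theorem 4 (Lower bounds for adaptive designs).** *For every action set and every $1\le r\le d$,*
$$\mathcal E_\infty(\mathcal A)\ge c\,\mathsf M\,n^{-1/p},\qquad \mathcal E_r(\mathcal A)\gtrsim\frac{\mathsf W\,n^{-1/p}}{(r^3d)^{1/2-1/p}},\qquad\mathcal E_\infty^{\rm h}(\mathcal A)\gtrsim\frac{\mathsf W\,n^{-1/p}}{d^{1/2-1/p}}.$$

*Proof Sketch.* For the last two bounds, a response usually equals a decoy value near its mean, and rare large responses correct the mean. History-dependent noise can use the posterior mean as the decoy. Stationary noise must fix its decoys in advance. We build them from $r$ noisy copies of $\theta$, arranged so that each round uncovers at most one new copy. See Appendix B.2. □

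These results give the upper bounds in Theorem 1. Indeed,
$$\mathcal E_1\lesssim(\mathsf Mn^{-1/p})^{1-2/p}(\mathsf Wn^{-1/p})^{2/p}\lesssim(r^3d)^{(1/2-1/p)(2/p)}\mathcal E_r=(r^3d)^\gamma\mathcal E_r,$$
and also $\mathcal E_1\lesssim K^{1/p}\mathcal E_r$. The history-dependent case is identical, with $d$ in place of $r^3d$.

## 4 Designs with Many Rounds

Under stationary noise, additional rounds also reduce the cost of estimating a single block.

**Theorem 5 (Estimation on the sphere).** *Suppose that each $v\in\mathcal V_k$ has a stationary response with mean $v^\top\beta$ and $\alpha$-moment at most one. Let $T\ge1$, $T^{C_\alpha}\le k\le d$, and $0<\epsilon\le T^{-6}$. There is a design with at most $1+CT^2\lceil3\log_2T\rceil$ rounds and*
$$\lesssim k^{1+p/2}\,T^{-3(p-2)}\,\epsilon^{-p}$$
*measurements that returns $\hat\beta$ with $\|\hat\beta-\beta\|\le\epsilon$, with probability at least $1-1/(100d)$.*

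*Proof Sketch.* A robust mean estimate from few samples is cheap but biased. Under stationary noise, its bias is a fixed bounded function of the action. Regression on a Gaussian cloud of actions inherits the gradient of the smoothed bias. We move the center of the cloud so that any work done by this gradient against the estimate is charged to an increase of the smoothed bias, which is bounded. Implicit steps make the process converge in $O(T^2)$ rounds while tolerating a bias of order $T^3$. See Appendix C. □

**Corollary 1 (Rounds versus accuracy on the sphere).** *For $1\le r\le2d^{c_\alpha}$,*
$$\mathcal E_r(\mathcal V_d)\asymp d^{1/2+1/p}\,r^{-3(1/2-1/p)}\,n^{-1/p}.$$

*Proof.* Every design on $\mathcal V_d$ has $\operatorname{Tr}A(\lambda)=1$, so $\operatorname{Tr}A(\lambda)^{-1}\ge d^2$ and $\mathsf W\ge cd$. Theorem 4 gives the lower bound. For the upper bound, apply Theorem 5 with the largest integer $T$ allowed by $r$ rounds, which satisfies $T^2\asymp r$. □

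Using Theorem 5 as the block estimator in Section 2 gives the lower bounds in Theorem 1. The calculation is in Appendix C.3.

## 5 Related Work

The closest work is Anonymous (2026). We use their criterion, their dual reconstruction coefficients, and their two-point construction. Tajdini et al. (2025) use moment-based designs and rare responses for heavy-tailed linear bandits, with nonadaptive estimation within each phase. Tajdini et al. (2026) obtain optimal regression rates when the covariate distribution is given. To our knowledge, no previous work quantifies the value of additional rounds for heavy-tailed uniform estimation.

For Gaussian noise, width-based designs appear in Katz-Samuels et al. (2020). Maiti et al. (2026) characterize nonadaptive best-arm identification through the optimal width. They also obtain a polynomial gain from adaptivity on a union of balls, using repeated measurements in random sign directions to estimate norms. Our screening step uses the same device. Their gain comes from discarding suboptimal balls, whereas our objective requires accuracy on every block.

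Several tools come from other areas. Chaining of robust mean estimates appears in Bartl & Mendelson (2025). The increasing tolerances in our decoys adapt the lower bound of Nemirovski (1994) for parallel convex optimization. Estimating a smoothed gradient throughout a ball by importance weighting follows Bubeck et al. (2019). Our iteration combines an averaged gradient step (McLachlan et al., 1999) with an extragradient correction (Monteiro & Svaiter, 2013). Here the bias function is nonconvex and unobserved, and the point being moved depends on the unknown parameter.

## A Proofs for the Separation

We use three standard tools throughout.

**Median of means.** Suppose that $N\ge C\log(2/\delta)$ variables have, given the past, mean $\mu$ and absolute $\alpha$-moment at most $b^\alpha$. With probability at least $1-\delta$, their median of means is within
$$Cb\left(\log(2/\delta)/N\right)^{1/p}\tag{3}$$
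of $\mu$. To see this, apply the martingale inequality $\mathbb E|\sum_i\xi_i|^\alpha\le2\sum_i\mathbb E|\xi_i|^\alpha$ (von Bahr & Esseen, 1965) and Markov's inequality within each block. Then apply Azuma's inequality to the number of inaccurate blocks. The statement also holds for $\alpha=p=2$.

**Minimum-distance fit.** Given estimates of $a^\top\theta$ within $\epsilon$ for all $a$ in a set, the parameter minimizing the largest discrepancy from them has error at most $2\epsilon$ on that set.

**Rare responses.** For $|\mu|\le s\le1$, let $P_{\mu,s}$ give mass $s^p(1\pm\mu/s)/2$ to $\pm s^{1-p}$ and the remaining mass to zero. It has mean $\mu$ and $\alpha$-moment one. Let $P_{0,0}$ be the point mass at zero.

### A.1 Proof of Lemma 1

Choose $\lceil d/k\rceil$ coordinate blocks covering each coordinate once or twice. They contribute at most $2\|u\|^2$ to Eq. (2). Add $m$ independent matrices with $N(0,1/d)$ entries.

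With probability at least $1-2e^{-t^2/2}$, an $a\times d$ standard Gaussian matrix has norm at most $\sqrt d+\sqrt a+t$ and, if $a\le d$, smallest singular value at least $\sqrt d-\sqrt a-t$ (Vershynin, 2018, Section 7.3). Apply this to every stack of $b$ random blocks, with $a=bk$ and $t=\sqrt{bk}$. The total failure probability is at most $\sum_{b\ge1}2m^be^{-bk/2}<1$.

Outside the failure event, each stack has squared norm at most $(1+2\sqrt{bk/d})^2\le5(1+bk/d)$. Each single block has smallest singular value at least $1-2\sqrt{k/d}\ge1/2$. □

### A.2 The one-round lower bound

By Eq. (2), every action $x$ has $\|x\|^2\le14$, and the $i$th largest value of $\|U_jx\|^2$ is at most $C(1/i+k/d)$. Since $p>2$ and $m'(k/d)^{p/2}\le4$, we obtain $\sum_j\|U_jx\|^p\le C_\alpha$. Hence every one-round design has a block $j$ with
$$\mathbb E\sum_i\|U_jx_i\|^p\le C_\alpha n/m.\tag{4}$$

Draw $\omega$ uniformly from $\{\pm1\}^k$ and set $\theta=\Delta U_j^\top(U_jU_j^\top)^{-1}\omega$, so that $U_j\theta=\Delta\omega$. The mean $\mu_x=x^\top\theta$ is a Rademacher sum whose coefficient vector has norm at most $b_x=4\Delta\|U_jx\|$. Let $s_x=\ell b_x$, where $\ell=C_\alpha\sqrt{\log d}$. Hoeffding's inequality and $|\mu_x|\le\sqrt k\,b_x$ give
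$$\mathbb E_\omega\left[|\mu_x|^p\mathbf 1\{|\mu_x|>s_x\}\right]\le2k^{p/2}e^{-\ell^2/2}b_x^p\le s_x^p/k.\tag{5}$$

Take $\Delta=c_\alpha(km/n)^{1/p}/\ell$. By Eq. (4), we can arrange that $\mathbb E\sum_is_{x_i}^p\le k/200$. Give action $x$ the distribution $P_{\mu_x,\max\{s_x,|\mu_x|\}}$. This is valid because $n\ge d^{C_\alpha}$.

Compare this with the experiment that uses $P_{\bar\mu_x,s_x}$, where $\bar\mu_x$ is $\mu_x$ clipped to $[-s_x,s_x]$. The two distributions agree when $|\mu_x|\le s_x$. Otherwise, both put mass at least $1-|\mu_x|^p$ at zero. Since the actions are independent of $\omega$, Eq. (5) bounds the total variation distance between the experiments by $1/200$.

In the clipped experiment, the positions of the nonzero responses are independent of $\omega$. With probability at least $0.9$, there are at most $k/20$ of them. Given such positions and the design's randomness, there are at most $2^{k/20}$ possible outputs.

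An output with loss below $\Delta\sqrt k/4$ satisfies $\|U_j\hat\theta-\Delta\omega\|_1<\Delta k/4$. The signs of $U_j\hat\theta$ therefore disagree with $\omega$ in fewer than $k/4$ places. For a fixed output, this has probability at most $e^{-k/8}$. The success probability, averaged over $\omega$, is thus at most
$$0.005+0.1+2^{k/20}e^{-k/8}<0.9.$$
It follows that $\mathcal E_1(\mathcal A_k)\ge\Delta\sqrt k/4\gtrsim\sqrt d\,(k/n)^{1/p}$. □

### A.3 Screening and repair

**Lemma 2.** *In either noise class, suppose that any block $U_j\theta$ can be estimated within Euclidean distance $\epsilon\le1$, with failure probability at most $1/(100d)$, using $r_0$ rounds and $N_0$ measurements. Then a $2r_0$-round design has loss $\lesssim\epsilon$ on $\mathcal A_k$, with probability at least $0.9$, using $\lesssim(d/k)N_0+d^{p/2}\epsilon^{-p}$ measurements.*

*Proof.* Estimate the coordinate blocks in parallel. On success, this gives $\theta_0$ with $\|\theta-\theta_0\|^2\le2(d/k)\epsilon^2$. Put $z_j=U_j(\theta-\theta_0)$ and $S=\{j:\|z_j\|>6\epsilon\}$. Eq. (2) gives $36|S|\le14d/k+14|S|$, so $|S|\le d/k$.

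For each block, draw $C_\alpha\log d$ independent sign vectors $\omega$. Estimate each $\omega^\top U_j\theta$ within $\epsilon$ by repeatedly measuring $U_j^\top\omega/\sqrt k$. By Eq. (3), all these estimates succeed with probability $0.99$ at a cost $\lesssim mk^{p/2}\epsilon^{-p}\lesssim d^{p/2}\epsilon^{-p}$.

Choosing these measurements does not require $\theta_0$, so we append them to the end of round $r_0$. Because they come after the pilot measurements, the signs are independent of $\theta_0$ in both noise classes.

The Paley–Zygmund inequality gives $\Pr(|\omega^\top z_j|\ge\|z_j\|/2)\ge3/16$. Together with Hoeffding's inequality, this shows that with probability $0.99$, for all $j$,
$$\|z_j\|/2\le\max_\omega|\omega^\top z_j|\le\ell\|z_j\|,\qquad\ell=C_\alpha\sqrt{\log d},$$
where the maximum is over the signs drawn for block $j$.

Flag a block if one of its estimates differs from $\omega^\top U_j\theta_0$ by more than $(6\ell+1)\epsilon$. Every flagged block lies in $S$, and every unflagged block has $\|z_j\|\le(12\ell+4)\epsilon$. Use the remaining $r_0$ rounds to estimate up to $d/k$ flagged blocks. Every $U_j\theta$ is now known within $C\ell\epsilon$, and a minimum-distance fit completes the estimate. The total failure probability is at most $0.05$. □

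Measuring each coordinate of a block within $\epsilon/\sqrt k$ gives $r_0=1$ and $N_0\lesssim k^{1+p/2}\epsilon^{-p}$, even for history-dependent noise. If $k\le d^{1-2/p}$, the total cost in Lemma 2 is $\lesssim d^{p/2}\epsilon^{-p}$. This completes the proof of Theorem 2. □

## B Proofs for General Action Sets

### B.1 Proof of Theorem 3

Let $\lambda_1$ attain $\mathsf M$, and let $\lambda_2$ have width at most $2\mathsf W$. Sample independently from $\lambda=(\lambda_1+\lambda_2)/2$. Define the dual norm $\|t\|_*=\sup_{u\neq0}t^\top u/\|u\|_\lambda$. Since $p\ge2$,
$$\|a\|_*\le2\mathsf M\quad(a\in\mathcal A),\qquad\|t\|_*\le\sqrt2\,\|A(\lambda_2)^{-1/2}t\|.$$

By the Hahn–Banach theorem, each $t$ has coefficients $v(x)$ with $\mathbb E_\lambda[v(x)x]=t$ and $\mathbb E_\lambda|v(x)|^\alpha=\|t\|_*^\alpha$. Apply Eq. (3) to $v(x_i)y_i$. For $1\le h\le2d$, any $e^{2h}$ fixed targets $t^\top\theta$ can be estimated simultaneously, each within $C\|t\|_*(h/n)^{1/p}$, with failure probability at most $e^{-5h}$.

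Choose a maximal $1/2$-separated subset $\mathcal A'\subset\mathcal A$ in the norm whose unit ball is $\operatorname{conv}(\pm\mathcal A)$. Then $|\mathcal A'|\le5^d\le e^{2d}$ and $\|u\|_{\mathcal A}\le2\|u\|_{\mathcal A'}$. Estimating all of $\mathcal A'$ directly gives error $C\mathsf M(\min\{K,2d\}/n)^{1/p}$. This proves the first bound. It also proves the second when $h_0=(2\mathsf W/\mathsf M)^2$ is at least $2d$.

Otherwise, consider $h=h_0,2h_0,4h_0,\dots$, stopping at the first value that is at least $2d$. Sudakov's inequality states that a $\rho$-separated set of size $N$ has Gaussian width at least $c\rho\sqrt{\log N}$. It yields sets $\mathcal N_h\subset\mathcal A'$, of size at most $e^h$, that cover $\mathcal A'$ within $C\mathsf W/\sqrt h$ in $\|\cdot\|_*$. Take the last set to be $\mathcal A'$.

Estimate the points of $\mathcal N_{h_0}$. At each level, also estimate the difference between every point of $\mathcal N_{2h}$ and its nearest point in $\mathcal N_h$. Summing along these chains estimates every action in $\mathcal A'$ within
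$$Cn^{-1/p}\Big(\mathsf Mh_0^{1/p}+\mathsf W\sum_hh^{1/p-1/2}\Big)\le C_\alpha\mathsf M^{1-2/p}\mathsf W^{2/p}n^{-1/p}.$$
The sum is geometric because $p>2$. The failure probabilities total less than $0.1$, and a minimum-distance fit finishes the proof. □

### B.2 Proof of Theorem 4

**The bound involving $\mathsf M$.** Run the design with every response set to zero, padding it to $n$ measurements, and let $\lambda$ be its expected allocation. Choose $u$ with $\|u\|_{\mathcal A}=1$ and $\|u\|_\lambda\le1/\mathsf M$. Take $\theta=\pm\Delta u$, where $\Delta=\mathsf M(10n)^{-1/p}$, and give action $x$ the distribution $P_{\mu,|\mu|}$ with $\mu=x^\top\theta$.

Under either sign, the run can be coupled to the all-zero run with failure probability at most $n\Delta^p\|u\|_\lambda^p\le0.1$. For one of the signs, the output of the all-zero run has loss at least $\Delta$ with probability at least $1/2$. Hence $\mathcal E_\infty\ge\Delta$.

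**Construction for the bounds involving $\mathsf W$.** Put $R=r$ in the stationary case and $R=1$ in the history-dependent case. We first use the budget $n_0=\lceil10^pR^3d^{1+p/2}\rceil$. Set
$$q=\frac{R^3d}{n_0},\qquad s=q^{1/p}\le\frac1{10\sqrt d},\qquad h=\frac{s}{2R+1},\qquad\sigma=\frac h\ell,$$
where $\ell=C_\alpha\sqrt{\log d}$ is large enough that $2n_0R^2e^{-\ell^2/2}\le0.01$.

Let $\lambda_G$ attain the Kiefer–Wolfowitz bound, and put $\Sigma=\sigma^2A(\lambda_G)^{-1}/d$. Then $x^\top\Sigma x\le\sigma^2$ on $\mathcal A$. Draw $\theta\sim N(0,\Sigma)$. Markov's inequality gives $\Pr(\|\theta\|_{\mathcal A}>1)\le\sigma^2d\le0.01$.

Given a decoy value $f$ for action $x$, define
$$y=f+\frac Bq\left(x^\top\theta-f+sZ\right),\qquad B\sim\operatorname{Bernoulli}(q),\quad Z\sim N(0,1),\tag{6}$$
with fresh independent $B$ and $Z$. This response has mean $x^\top\theta$. Call the decoy *valid* if $|f-x^\top\theta|\le s$. If the decoy is valid and $\|\theta\|_{\mathcal A}\le1$, then
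$$(\mathbb E|y|^\alpha)^{1/\alpha}\le2+2sq^{-1/p}=4.$$

The *ideal experiment* always uses Eq. (6). The *actual experiment* returns $x^\top\theta$ instead whenever the decoy is invalid. When $\|\theta\|_{\mathcal A}\le1$, the actual experiment satisfies Eq. (1) after division by four. We now choose the decoys so that the two experiments coincide with probability at least $0.99$.

**History-dependent decoys.** Let $f$ be the posterior mean of $x^\top\theta$ in the ideal experiment, computed from the earlier values $x_i^\top\theta+sZ_i$ with $B_i=1$. Given the past, $x^\top\theta-f$ is a centered Gaussian with variance at most $\sigma^2$. A union bound shows that all decoys used are valid with probability at least $0.99$.

**Stationary decoys.** Draw independent $w_1,\dots,w_r\sim N(0,\Sigma)$ and put $\vartheta_j=\theta+w_j$. Define $f_1(x)=x^\top\vartheta_1$. For $j\ge2$, let $f_j(x)$ be the projection of $f_{j-1}(x)$ onto the interval
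$$[x^\top\vartheta_j-2jh,\ x^\top\vartheta_j+2jh].$$
Use the decoy $f_r(x)$. Given $\theta,w_1,\dots,w_r$, this defines a stationary instance.

Consider an auxiliary experiment that uses Eq. (6) with decoy $f_t$ in round $t$. Its round-$t$ actions are independent of $w_t,\dots,w_r$. Thus, with probability at least $0.99$, every action $x$ in every round $t$ satisfies $|x^\top w_j|\le h$ for all $j\ge t$. On this event,
$$|f_t(x)-x^\top\theta|\le(2t+1)h\le s,\qquad|f_t(x)-x^\top\vartheta_j|\le(2t+2)h\le2jh\quad(j>t).$$
The later projections therefore have no effect, so $f_r(x)=f_t(x)$, and this decoy is valid. With common randomness, induction on $t$ shows that all three experiments coincide on this event.

**Error in the ideal experiment.** Reveal every $B_i$ and, in the stationary case, every $\vartheta_j$. The decoys are then known. The remaining data are adaptive Gaussian measurements $x_i^\top\theta+sZ_i$ at the times with $B_i=1$. With probability at least $0.99$, there are at most $100R^3d$ such times.

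The posterior of $\theta$ is Gaussian with precision matrix
$$b\,\Sigma^{-1}+s^{-2}\sum_{i:B_i=1}x_ix_i^\top,$$
where $b=r+1$ in the stationary case and $b=1$ otherwise. This matrix equals $\Lambda A(\lambda)$ for some design $\lambda$. On the preceding event,
$$\Lambda\le(R+1)d/\sigma^2+100R^3d/s^2\lesssim R^3d/s^2.$$

The Gaussian measure of a translate of a symmetric convex set is largest when it is centered at the mean (Anderson, 1955). Also, the median of a norm of a centered Gaussian vector is at least $c$ times its mean. Hence every estimator has loss at least $c\mathsf W/\sqrt\Lambda$ with conditional probability at least $1/2$.

Subtracting the exceptional probabilities, every design of the relevant type with budget $n_0$ has an admissible instance on which, with probability at least $0.4$,
$$\|\hat\theta-\theta\|_{\mathcal A}\gtrsim\mathsf W(R^3d)^{1/p-1/2}n_0^{-1/p}.\tag{7}$$

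**Larger budgets.** Suppose that a design with budget $n\ge n_0$ guarantees loss $\epsilon$ with probability $0.9$. Let $\rho=n_0/(10n)$. Carry out each of its measurements only with probability $\rho$, multiplying the response by $\rho^{-1/\alpha}$, and report zero otherwise.

The design then faces an admissible instance of the same noise class, with parameter $\rho^{1/p}\theta$. At most $n_0$ measurements are carried out with probability at least $0.9$. We thus obtain loss $\epsilon\rho^{-1/p}$ with probability at least $0.8$, using budget $n_0$ and the same number of rounds. Comparison with Eq. (7) proves both bounds. □

## C Proofs for Designs with Many Rounds

### C.1 Estimation from a biased oracle

**Lemma 3.** *Let $T\ge1$, $k\ge T^6$, and $\theta\in\mathbb R^k$ with $\|\theta\|\le1$. Suppose that a query $(x,s)$ returns $Y=x^\top\theta-e$. Here $|e|\le s$, and $e$ is a fresh draw from a distribution depending only on $(x,s)$. There is a procedure with at most $CT^2$ rounds whose queries have $s\le T^3$ and*
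$$\sum_{\rm queries}s^{-p}\le C_\alpha\left(kT^{6-3p}\log(2T)+T^{C_\alpha}\right).$$
*With probability at least $2/3$, all its queries satisfy $\|x\|\le C_1\sqrt k$ and its output is within $1/6$ of $\theta$. The constant $C_1$ is universal.*

*Proof.* Set $c_0=1/300$, $L=c_0T^3$, and $N=\lceil5T^2/c_0\rceil$. Let $\zeta>0$ be a small universal constant, chosen at the end. Constants denoted $C$ in Steps 1–4 do not depend on $\zeta$.

Let $g(x)$ be the mean of $e$ for the query $(x,L)$. For $z\sim N(0,I)$, write $g_t(x)=\mathbb Eg(x+\sqrt t\,z)$ and $G=g_1$. Since $|g|\le L$, Parseval's identity for Hermite polynomials gives
$$\|\nabla^jg_t(x)\|_{\rm HS}\le L\sqrt{j!}\;t^{-j/2},\tag{8}$$
where the norm is the Euclidean norm of all entries of the derivative tensor.

**Step 1: Gaussian copies of the parameter.** Put $\eta=\zeta T^{-7}$. In one round, we generate $2N$ independent samples from $N(\theta,\eta^2I)$, up to total variation distance $0.02$.

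For a small $s$, put $\rho=s^{1/4}$. Query $(z,s)$ with $z\sim N(0,I)$, and accept $z$ with probability $\min\{1,e^{\rho Y}/2\}$. This function of $Y$ is $1$-Lipschitz, and
$$\mathbb E(e^{\rho z^\top\theta}/2-1)_+\le Ce^{-c/\rho^2}\le Cs.$$
Hence the acceptance probability is at least $1/4$, and an accepted vector is within total variation distance $Cs$ of $N(\rho\theta,I)$.

Average $\lceil(\rho\eta)^{-2}\rceil$ accepted vectors and divide by $\rho$. Add independent Gaussian noise, if needed, to make the variance $\eta^2$. Over $2N$ copies, the total variation error is at most $CN\eta^{-2}s^{1/2}$. Taking $1/s$ to be a sufficiently large polynomial in $T$ makes this at most $0.01$. Polynomially many proposals give enough acceptances with probability $0.99$. This step costs $C_\alpha T^{C_\alpha}$, and below we treat the copies as exact.

**Step 2: The iteration.** We maintain an estimate $\phi$ and a base point $b=\kappa\theta-\psi$. The quantities $\phi,\kappa,\psi$ are known and start at zero, while $b$ itself is unknown. Write $w=\theta-\phi$. For $D\in\mathbb R^k$, define
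$$\tau(D)=\min\{T,1/\|D\|\},\qquad J(D)=\int_0^{\tau(D)}\left[w-D-\nabla G\big(b+u(w-D)\big)\right]du.$$

Each of the $N$ iterations uses two rounds. The first chooses $D$ with $\|D\|\le2$ that approximately solves $T^3D=J(D)$. The second produces a fresh estimate $\hat J$ of $J(D)$. With $v=w-D$ and $\tau=\tau(D)$, we update
$$\phi^+=\phi+\hat J/T^3,\qquad b^+=b+\tau v.$$
The latter update is implemented by $\kappa^+=\kappa+\tau$ and $\psi^+=\psi+\tau(\phi+D)$. The output is the final $\phi$.

For the analysis, stop the process if $\|w\|>2$. Before that time, $\|v\|\le4$ and $\|b\|\le4NT\le CT^3$.

An exact solution exists. Indeed, the equation is equivalent to
$$D=\frac1{T^3+\tau(D)}\int_0^{\tau(D)}\left[w-\nabla G\big(b+u(w-D)\big)\right]du.$$
The right side is a bounded continuous function of $D$, so Brouwer's theorem applies. A solution satisfies $\|D\|\le3\tau(D)$, and hence $\|D\|\le\sqrt3$.

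The function $\tau$ is $T^2$-Lipschitz. By Eq. (8), the map $D\mapsto T^3D-J(D)$ is therefore $CT^5$-Lipschitz and bounded by $CT^4$ on the ball of radius two. A fixed net $\mathcal D$ of that ball, with $|\mathcal D|\le(CT^3/\zeta)^k$, thus contains a point with
$$\|T^3D-J(D)\|\le\zeta T^2.\tag{9}$$

**Step 3: Estimating $J$.** Condition on all earlier rounds and take a fresh copy $\tilde\theta=\theta+\eta\xi$. For $0\le u\le T$, put $\eta_u=(\kappa+u)\eta$ and $\sigma_u^2=1-\eta_u^2$. We have $\eta_u\le\bar\eta:=NT\eta\le C\zeta T^{-4}\le1/2$.

Draw $u$ uniformly from $[0,T]$ and $z\sim N(0,I)$. Query, at precision $L$, the known point
$$x=(\kappa+u)\tilde\theta-\psi-u\phi+\sigma_uz=b+uw+\eta_u\xi+\sigma_uz.$$
For every $D$, form the vector
$$X(D)=T\,\mathbf 1\{u\le\tau(D)\}\,Y\,\frac{\sigma_uz+uD}{\sigma_u^2}\exp\left(-\frac{uD^\top z}{\sigma_u}-\frac{u^2\|D\|^2}{2\sigma_u^2}\right)-\tau(D)(\phi+D).$$
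The exponential factor shifts the mean of $x$ by $-uD$, and the preceding fraction is the score of the shifted Gaussian. Hence
$$\mathbb E[X(D)\mid\xi]=\int_0^{\tau(D)}\left[w-D-\nabla g_{\sigma_u^2}\big(b+uw-uD+\eta_u\xi\big)\right]du.$$

We first bound the effect of $\xi$, uniformly over $D$. For any point $a$, we have $\mathbb E\nabla^jg_{\sigma_u^2}(a+\eta_u\xi)=\nabla^jG(a)$. The Gaussian Poincaré inequality $\operatorname{Var}F(\xi)\le\mathbb E\|\nabla F(\xi)\|^2$, applied to each entry, and Eq. (8) give
$$\mathbb E\left\|\nabla^jg_{\sigma_u^2}(a+\eta_u\xi)-\nabla^jG(a)\right\|_{\rm HS}^2\le\bar\eta^2L^2(j+1)!\,\sigma_u^{-2(j+1)}.$$
Expand both gradients in Taylor series in $-uD$, with $a=b+uw$. Gaussian convolutions of bounded functions are entire, so the expansions are valid. Since $u\|D\|\le1$ whenever $u\le\tau(D)$, Minkowski's inequality shows that $\Xi=\sup_D\|\mathbb E[X(D)\mid\xi]-J(D)\|$ satisfies
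$$(\mathbb E\,\Xi^2)^{1/2}\le T\bar\eta L\sum_{j\ge0}\frac{2^{j+2}\sqrt{(j+2)!}}{j!}\le C\zeta.\tag{10}$$

Next, $|Y|\le CT^3+\bar\eta|\xi^\top\theta|+|z^\top\theta|$. When $u\|D\|\le1$, the exponential factor and every unit projection of the score have bounded moments of each fixed order. By Hölder's inequality, given $\xi$, each unit projection of $X(D)$ has variance at most
$$CT^2\left(T^3+\bar\eta|\xi^\top\theta|\right)^2.\tag{11}$$
This is at most $CT^8$, except with probability $\bar\eta^2\le C\zeta T^{-4}$.

Each round makes $Q=\lceil C_\zeta kT^4\log(2T)\rceil$ such queries, with independent $(u,z)$ and a common $\xi$. In the first round, apply median of means for every $D\in\mathcal D$ and every direction in a $1/2$-net of the sphere. Then fit a vector $\tilde J(D)$ for each $D$. For $C_\zeta$ large enough, Eqs. (3) and (11) give
$$\max_{D\in\mathcal D}\|\tilde J(D)-J(D)\|\le\zeta T^2+\Xi$$
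outside an event of probability $C\zeta T^{-4}$.

Choose $D\in\mathcal D$ to minimize $\|T^3D-\tilde J(D)\|$. By Eq. (9), its true residual is at most $3\zeta T^2+2\Xi$ outside that event. The residual is always at most $CT^4$. Therefore
$$\mathbb E\|T^3D-J(D)\|^2\le C\zeta T^4.$$

In the second round, use another fresh copy and let $\hat J$ be the sample mean of $X(D)$. Both $D$ and $v$ are now fixed, so Eqs. (10) and (11) give
$$\mathbb E\|\hat J-J(D)\|^2\le C(kT^8/Q+\zeta^2)\le C\zeta T^4,$$
$$\mathbb E|v^\top(\hat J-J(D))|\le C(T^4/\sqrt Q+\zeta)\le C\zeta T.$$
The last inequality uses $k\ge T^6$. Consequently, the error term
$$\operatorname{err}=\frac{\|T^3D-\hat J\|^2}{2T^3}+|v^\top(\hat J-J(D))|$$
has conditional expectation at most $C\zeta T$ in every iteration before stopping.

**Step 4: An energy inequality.** Define $H=\frac{T^3}2\|w\|^2-G(b)$. The fundamental theorem of calculus gives
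$$v^\top J(D)=\tau\|v\|^2-\big(G(b^+)-G(b)\big).$$
Since $w=v+D$ and $w^+=v+D-\hat J/T^3$, we also have
$$\frac{T^3}2\left(\|w^+\|^2-\|w\|^2\right)=-v^\top\hat J+\frac{\|T^3D-\hat J\|^2}{2T^3}-\frac{T^3}2\|D\|^2.$$
Combining the two identities yields
$$H^+-H\le-\tau\|v\|^2-\frac{T^3}2\|D\|^2+\operatorname{err}\le-\frac T4\min\{1,\|w\|^2\}+\operatorname{err}.\tag{12}$$
For the last step, use $\|w\|^2\le2\|v\|^2+2\|D\|^2$ if $\tau=T$, and $\|D\|>1/T$ otherwise.

The errors before stopping have expected sum at most $C\zeta T^3$. Choose $\zeta$ so that their sum is at most $c_0T^3$ with probability at least $0.9$. On this event, Eq. (12) and $|G|\le c_0T^3$ give, for iterates $i\le j$ up to and including the stopping time,
$$\|w_j\|^2\le\|w_i\|^2+6c_0.\tag{13}$$
Taking $i=0$ shows that the process never stops.

Summing Eq. (12) gives $\frac T4\sum_{i<N}\min\{1,\|w_i\|^2\}\le T^3$. By the choice of $N$, some iterate has $\|w_i\|^2\le c_0$. Eq. (13) then gives $\|w_N\|^2\le7c_0<1/36$.

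The procedure uses $2N+1$ rounds. Its $2NQ$ queries at precision $L$ cost at most $C_\alpha kT^{6-3p}\log(2T)$. Finally, it draws polynomially many Gaussian vectors in $k$. With probability $0.99$, all have norm at most a universal multiple of $\sqrt k$. Since $\|b+uw\|\le CT^3\le C\sqrt k$, all queries then satisfy the stated norm bound. The failure probabilities total less than $1/3$. □

### C.2 Proof of Theorem 5

In one round, measure the coordinates to obtain error at most $T^3\epsilon$. This takes $\lesssim k^{1+p/2}T^{-3p}\epsilon^{-p}$ measurements. We then halve the error $\lceil3\log_2T\rceil$ times.

Suppose that $\|\beta-\beta_0\|\le E$, where $\epsilon\le E\le T^3\epsilon$. We simulate the oracle of Lemma 3 for $\theta=(\beta-\beta_0)/E$. If $\|x\|\le C_1\sqrt k$, then $x/(2C_1\sqrt k)$ lies in $\operatorname{conv}\mathcal V_k$. Sample actions according to a fixed, measurably chosen convex representation of this point, and apply median of means. Rescaling and subtracting $x^\top\beta_0/E$ gives an estimate of $x^\top\theta$.

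Since $sE\le T^6\epsilon\le1$, Eq. (3) gives precision $s$, with failure probability $d^{-C_\alpha}$, using $\lesssim k^{p/2}(sE)^{-p}$ measurements. By stationarity, the distribution of this estimate depends only on $(x,s)$. Conditioning that distribution on success defines an oracle of the required form. For longer vectors $x$, define the oracle to be exact, and abort any simulation that requests one. There are at most $d^{C_\alpha}$ queries, so the simulation can be coupled to the oracle with failure probability any desired inverse power of $d$.

Run $C\log d$ independent copies of Lemma 3 in parallel. Except with probability $d^{-10}$, more than half return a point within $1/6$ of $\theta$. Select an output within $1/3$ of more than half of the outputs. It is within $1/2$ of $\theta$, so rescaling halves the error in $\beta$.

Each halving uses $CT^2$ rounds and $\lesssim k^{p/2}\epsilon^{-p}(kT^{6-3p}+T^{C_\alpha})$ measurements. The first term dominates when the exponent in the assumption $k\ge T^{C_\alpha}$ is large enough. A union bound over the halvings completes the proof. □

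### C.3 Completing the proof of Theorem 1

Section 3 proved the upper bounds. For the stationary lower bound, take the largest integer $T\ge1$ for which the round bound in Theorem 5 is at most $r/2$. Then $r\lesssim T^2\le r$. Set
$$k=\left\lfloor\min\{K/4,\ (T^6d)^{1-2/p}\}\right\rfloor.$$
If $k<C_\alpha\log d$ or $d\le C_\alpha$, the claimed bound is $\lesssim1$ and follows from $\Gamma_r\ge1$. Otherwise $k\le d/16$, provided that $c_\alpha$ is small enough, and $\log|\mathcal A_k|\le K$.

If $k\le d^{1-2/p}$, Theorem 2 gives $\Gamma_r\gtrsim k^{1/p}$. If $k>d^{1-2/p}$, then $k\ge T^{C_\alpha}$ for small enough $c_\alpha$. Theorem 5 and Lemma 2 give an $r$-round design with loss $\lesssim\epsilon$ and budget
$$\lesssim\left(dk^{p/2}T^{-3(p-2)}+d^{p/2}\right)\epsilon^{-p}\lesssim d^{p/2}\epsilon^{-p}.$$
Thus $\mathcal E_r(\mathcal A_k)\lesssim\sqrt d\,n^{-1/p}$; the requirement $\epsilon\le T^{-6}$ holds because $n\ge d^{C_\alpha}$. The one-round lower bound in Theorem 2 again gives
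$$\Gamma_r\gtrsim k^{1/p}\gtrsim\min\{K^{1/p},(r^3d)^\gamma\}.$$

For history-dependent noise, take $T=1$. Theorem 2 and $\mathcal E_1^{\rm h}\ge\mathcal E_1$ give $\Gamma_r^{\rm h}\gtrsim\min\{K^{1/p},d^\gamma\}$ for every $r\ge2$. □
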